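# Optimal relaxation ratios for the multi-dimensional disjunctively constrained knapsack problem on perfect graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** The Disjunctively Constrained Knapsack Problem asks for a most profitable set of items that fits in a knapsack and is stable in a conflict graph. We determine how well its polytope can be approximated when the conflict graph is perfect and the number $d$ of knapsack constraints is fixed. Semidefinite relaxations of polynomial size achieve the ratio $d+1+\varepsilon$. We prove that, on some instances with $N$ items, every linear or semidefinite relaxation achieving the ratio $d+1-\varepsilon$ for all nonnegative profits has size $2^{\Omega(N)}$. These instances consist of a comparability graph of bounded degree and $d$ disjoint cardinality constraints, so their stable set and knapsack polytopes both have $O(N)$ facets. For $d=1$, the ratio 2 of the classical formulation on bipartite graphs with unit weights is therefore optimal. We also rule out polynomial-time algorithms of ratio $d+1-\varepsilon$, assuming either the randomized Exponential Time Hypothesis, or the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

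**Keywords** Knapsack problem · Conflict graph · Perfect graph · Extended formulation · Chvátal closure · Inapproximability

## 1 Introduction

We consider a set $V$ of $N$ items, a conflict graph $G=(V,E)$, and $d$ knapsack constraints with nonnegative weights $w^1,\dots,w^d$ and capacities $c_1,\dots,c_d$. A *solution* is a stable set of $G$ that satisfies the $d$ constraints. Given nonnegative profits $p$, the *$d$-dimensional Disjunctively Constrained Knapsack Problem* (DCKP) is to find a solution of maximum profit.

Ben Salem et al. (2018) study the polytope of the case $d=1$. They strengthen the classical formulation with inequalities from the knapsack and stable set polytopes, and with hypercycle, clique-cover and clique-cover partition inequalities, which combine the two structures. They also propose extending the study to several dimensions. We ask how much any such strengthening can gain in the worst case.

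For general graphs, the difficulty of the stable set polytope hides the answer. Braun et al. (2015) and Bazzi et al. (2019) give lower bounds on the size of its approximations. Recently, Pelleriti and Pokutta (2026), building on Kothari and Lin (2026), obtained exponential semidefinite lower bounds for approximating stable set polytopes and for describing knapsack polytopes exactly. In all these results, one of the two components of the DCKP is already hard. We measure the cost of combining the components, and so we take $G$ to be perfect.

For $d=1$, Pferschy and Schauer (2009) give approximation schemes on chordal graphs and prove strong NP-hardness on perfect graphs. Doron-Arad and Shachnai (2023) obtain a 2-approximation on perfect graphs from the Lagrangian method of Kulik and Shachnai (2008). They prove that the ratio 2 is optimal on bipartite graphs under the Small Set Expansion Hypothesis (SSEH). For perfect graphs and fixed $d$, we know of no earlier hardness ratio above 2, and of no unconditional size bound for constant-ratio relaxations.

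Our main result, Theorem 4, is that the ratio $d+1-\varepsilon$ requires linear and semidefinite relaxations of size $2^{\Omega(N)}$, for all fixed $d$ and $\varepsilon>0$. A relaxation may depend on the graph, the weights and the capacities, but not on the profits. The ratio is best possible, since the clique formulation has ratio at most $d+1$ on the same instances. The size is best possible up to the constant in the exponent, since every instance has an exact formulation of size $2^N$. The bound persists when linearly many rounds of Chvátal–Gomory cuts are added at no cost, and so it covers all the families of Ben Salem et al. (2018).

The new ingredient is a construction that stacks $d$ hard instances, of widely different scales, into one partial order, so that their gaps add up while the graph remains perfect. We combine it with a rank theorem of Pelleriti and Pokutta (2026). The same construction extends the conditional hardness ratio 2 of Doron-Arad and Shachnai (2023) to $d+1$, under randomized reductions.

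Section 2 defines the relaxations and gives the upper bounds. Section 3 presents the stacking construction. We prove the lower bound for relaxations in Sect. 4 and the one for algorithms in Sect. 5. Section 6 closes with some remarks.

## 2 Formulations and upper bounds

Write $x(S)=\sum_{v\in S}x_v$. The DCKP is the integer program

$$\max\ px \tag{1}$$
$$w^ix\le c_i\quad\text{for } i=1,\dots,d, \tag{2}$$
$$x(K)\le 1\quad\text{for every clique } K \text{ of } G, \tag{3}$$
$$x\ge 0, \tag{4}$$
$$x\in\{0,1\}^V. \tag{5}$$

We denote its value by $\mathrm{opt}(p)$, and the polytope (2)–(4) by $P$. Let $\omega$ be the clique number of $G$. If $G$ is perfect, then it is $\omega$-colorable and (3)–(4) describe its stable set polytope $\mathrm{STAB}(G)$. Comparability graphs of partial orders are perfect. See Grötschel et al. (1988) for these facts.

A *linear relaxation of size $s$* is a set $Q\subseteq\mathbb R^V$ that contains the incidence vectors of all solutions and is an affine image of a polyhedron with $s$ inequalities. A *semidefinite relaxation of size $s$* uses instead a linear matrix inequality of order $s$. Equations are not counted. Every linear relaxation is a semidefinite one of the same size. The *ratio* of $Q$ is the least $\alpha$ such that $px\le\alpha\,\mathrm{opt}(p)$ for all $x\in Q$ and $p\ge0$.

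In a *partition instance*, constraints (2) read $x(V_i)\le c_i$, where $V_1,\dots,V_d$ partition $V$ and the $c_i$ are positive integers. For $d=1$ this means that all weights equal 1.

**Theorem 1** *For a partition instance with a perfect conflict graph, $P$ has ratio at most $\min\{\omega,d+1\}$.*

*Proof* Let $x\in P$, and write it as a convex combination of stable sets $S$ with coefficients $\lambda_S$. Each $S$ splits into at most $1+\sum_i|S\cap V_i|/c_i$ solutions. Hence
$$px=\sum_S\lambda_S\,p(S)\le\Big(1+\sum_i \frac{x(V_i)}{c_i}\Big)\mathrm{opt}(p)\le(d+1)\,\mathrm{opt}(p).$$
Moreover, disjoint cardinality constraints define an integral subpolytope of the unit cube. So the restriction of $x$ to each of the $\omega$ color classes has profit at most $\mathrm{opt}(p)$. □

For arbitrary weights we use a disjunction on the heaviest items, as in Bienstock (2008) and Pritchard (2010). The rounding is in the spirit of Kulik and Shachnai (2008) and Grandoni and Zenklusen (2010). These ideas are known, and we include the proof to show that our lower bound is tight.

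**Theorem 2** *Fix $d$ and $0<\varepsilon\le1$. Let $G$ be perfect, and suppose that $\mathrm{STAB}(G)$ has an exact linear (semidefinite) formulation of size $s$. For all weights and capacities, there is a linear (semidefinite) relaxation of size $sN^{O(1)}$ and ratio at most $\min\{\omega,d+1\}+\varepsilon$.*

*Proof* Let $h=\lceil d^2(d+1)/\varepsilon\rceil$, and consider a solution $H$ with $|H|\le dh$. If $|H|<h$, set $F(H)=\emptyset$. Otherwise, let $H_i$ consist of $h$ heaviest items of $H$ for $w^i$. Let $F(H)$ be the set of items $v\notin H$ that have no neighbor in $H$ and satisfy $w^i_v\le\min_{u\in H_i}w^i_u$ for all $i$. Define
$$Q_H=\{x\in P:\ x_v=1\text{ for }v\in H,\ \ x_v=0\text{ for }v\notin H\cup F(H)\}.$$

A solution $S$ with $|S|<h$ lies in $Q_S$. Any other solution lies in $Q_H$, where $H$ is the union over $i$ of its $h$ heaviest items for $w^i$. The convex hull of the sets $Q_H$ is thus a relaxation. The disjunctive construction of Balas (1979), which applies equally to matrix inequalities, gives it size $sN^{O(1)}$.

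Put $z=(1+d^2/h)\,\mathrm{opt}(p)$. Call a stable set $X\subseteq F(H)$ *nearly feasible* if $H\cup X$ becomes a solution after deleting at most $d$ items of $X$. We claim that then $p(H\cup X)\le z$. This is clear if $X=\emptyset$. Otherwise, delete instead the $d$ least profitable items of each $H_i$. This frees at least as much weight in every constraint, so it leaves a solution. The profit lost is at most $(d^2/h)p(H)$, and the claim follows.

Now let $x\in Q_H$ and $c_i'=c_i-w^i(H)$. Write $x$ as a convex combination of stable sets $H\cup X$, where $X\subseteq F(H)$, with coefficients $\lambda_X>0$. If $c_i'=0$, then $w^i(X)=0$ for all these $X$. Let $\sigma_v=\sum_{i:\,c'_i>0}w^i_v/c'_i$, so that $\sum_X\lambda_X\sigma(X)\le d$. Scan the items of $X$, and close a group as soon as its $\sigma$-weight exceeds 1. This splits $X$ into at most $1+\sigma(X)$ nearly feasible groups. Therefore $px\le(d+1)z$.

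Finally, let $W$ be a color class. The restriction of $x$ to $W\cap F(H)$ lies in the polytope defined by $0\le y\le1$ and $w^iy\le c'_i$ for all $i$. A most profitable vertex of this polytope has at most $d$ fractional coordinates, so its support is nearly feasible. Summing over the color classes gives $px\le\omega z$. The theorem follows from the choice of $h$. □

One can take $s=O(N^\omega)$ in the linear case and $s=N+1$ in the semidefinite case. Optimization, decomposition and coloring can all be done in polynomial time on perfect graphs (Grötschel et al. 1988). So the proof also gives a polynomial-time algorithm with the same ratio.

## 3 The stacking construction

We shall build a partial order with $d+1$ layers, whose antichains are the stable sets. For some profits, no solution should collect much in two layers. For others, one solution should collect almost everything in all layers. The obstacle to the second requirement is transitivity, since conflicts multiply from one layer to the next. We control this growth by separating the scales of the layers.

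Throughout, $0<\eta\le1/3$ is fixed.

### 3.1 Blocks and links

A *block* consists of a set $U$ of *points*, a set $R$ of items, a set $\pi(r)$ of at most three points for each $r\in R$, and positive integers $n,m$ such that
$$n\le|U|\le\eta m\qquad\text{and}\qquad m\le|R|. \tag{6}$$
Its *load* is $|R|/n$. For $D\subseteq R$, let $\pi(D)=\bigcup_{r\in D}\pi(r)$.

A set $Y\subseteq R$ is *dense* if $|Y|=m$ and $|\pi(Y)|\le n$. A set $A\subseteq R$ is *$C$-sparse* if $|A|\ge m$ and, for every $T\subseteq U$ with $|T|\le Cn$, at most $\eta m$ items $r\in A$ satisfy $\pi(r)\subseteq T$.

We connect the points of one block to the items of the next by an expander. Doron-Arad and Shachnai (2023) amplify a gap between two layers by a graph product, and replacing products by expanders goes back to Alon et al. (1995).

**Lemma 1** *Let $U,R$ be sets with $|U|\le|R|$, and let $n,n'$ be positive integers with $n'\le|R|$. Put $\Lambda=|R|/n'$, and let $C\ge36\Lambda^2/\eta^2$. One can construct in polynomial time sets $\Gamma(u)\subseteq R$, $u\in U$, such that the following hold, where $\Gamma(T)=\bigcup_{u\in T}\Gamma(u)$.*

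*(a) $|\Gamma(u)|\le\eta n'/(2n)$ for all $u$.*

*(b) If $|T|>Cn$, then $|R\setminus\Gamma(T)|\le\eta n'$.*

*(c) Each item lies in at most $|U|/n$ of the sets $\Gamma(u)$.*

*Proof* If $|U|\le Cn$, take all $\Gamma(u)$ empty. Otherwise let $\Delta=\lceil8\Lambda|U|/(\eta Cn)\rceil$. Then
$$8\le\Delta\le\frac{9\Lambda|U|}{\eta Cn}\le\frac{|U|}{n}.$$
Take a $\Delta$-regular bipartite Ramanujan multigraph whose sides are $R$ and a copy $R'$ of $R$. Such multigraphs exist for all sizes and degrees (Marcus et al. 2018) and can be found in polynomial time (Cohen 2016). Their nontrivial eigenvalues have absolute value at most $2\sqrt{\Delta-1}$. By the expander mixing lemma, if no edge joins $X\subseteq R'$ to $Y\subseteq R$, then
$$|X|\,|Y|\le4|R|^2/\Delta. \tag{7}$$

Partition $R'$ into groups indexed by $U$, each of size between $|R|/(2|U|)$ and $2|R|/|U|$. Let $\Gamma(u)$ be the neighborhood of group $u$. Then (c) holds, and
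$$|\Gamma(u)|\le\frac{2\Delta|R|}{|U|}\le\frac{18\Lambda^2n'}{\eta Cn}\le\frac{\eta n'}{2n}.$$
If $|T|>Cn$, the groups indexed by $T$ contain at least $Cn|R|/(2|U|)$ vertices. By (7),
$$|R\setminus\Gamma(T)|\le\frac{8|R||U|}{\Delta Cn}\le\frac{\eta|R|}{\Lambda}=\eta n'.\qquad\square$$

### 3.2 The stacked instance

Consider disjoint blocks $(U_j,R_j,n_j,m_j)$ and numbers $C_j$, for $j=1,\dots,d$. Let $R_{d+1}$ be a set of $|U_d|$ new items, and put $n_{d+1}=m_{d+1}=|R_{d+1}|$. We require
$$|U_j|\le|R_{j+1}|\quad\text{and}\quad C_j\ge\frac{36}{\eta^2}\left(\frac{|R_{j+1}|}{n_{j+1}}\right)^2\qquad\text{for }j=1,\dots,d. \tag{8}$$
The second condition is the separation of scales: the sparsity parameter of each block must dominate the load of the next one.

Let $\Gamma_j$ be given by Lemma 1 for $U_j,R_{j+1},n_j,n_{j+1},C_j$. The *successors* of $r\in R_j$ are the items of $\Gamma_j(\pi(r))$. An item is *above* $r$ if it is reached from $r$ by taking successors one or more times. This defines a partial order on $V=R_1\cup\dots\cup R_{d+1}$, and we let $G$ be its comparability graph. Each layer $R_j$ is stable, so $\omega\le d+1$.

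The *stacked instance* is the partition instance with conflict graph $G$ and constraints
$$x(R_j)\le m_j\quad(j<d),\qquad x(R_d\cup R_{d+1})\le m_d+m_{d+1}. \tag{9}$$
Given sets $A_j\subseteq R_j$ for $j\le d$, put $A_{d+1}=R_{d+1}$. The profit vector $p_A$ equals $1/m_j$ on $A_j$, for $j=1,\dots,d+1$, and 0 elsewhere.

**Proposition 1** *If $A_j$ is $C_j$-sparse for $j=1,\dots,d$, then $\mathrm{opt}(p_A)\le1+(d+1)\eta$.*

*Proof* Let $S$ be a solution. Call layer $j$ *heavy* if $|S\cap A_j|>\eta m_j$. Since $m_{d+1}\le\eta m_d$, constraints (9) show that each layer contributes at most $1+\eta$ to the profit. A layer that is not heavy contributes at most $\eta$. It suffices to prove that at most one layer is heavy.

Suppose that layer $j\le d$ is heavy, and let $D_j=S\cap A_j$. For $i>j$, let $D_i$ be the set of items of $A_i$ that are above some item of $D_j$. These items are not in $S$.

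Assume that $|D_i|>\eta m_i$ for some $i$ with $j\le i\le d$. As $A_i$ is $C_i$-sparse, we have $|\pi(D_i)|>C_in_i$. By Lemma 1(b), all but at most $\eta n_{i+1}\le\eta m_{i+1}$ items of $R_{i+1}$ are successors of items of $D_i$. Hence
$$|A_{i+1}\setminus D_{i+1}|\le\eta m_{i+1}.$$
It follows that layer $i+1$ is not heavy, and also that $|D_{i+1}|\ge(1-\eta)m_{i+1}>\eta m_{i+1}$. By induction, no layer after $j$ is heavy. □

**Proposition 2** *Let $Y_j\subseteq R_j$ be dense for $j=1,\dots,d$, and let $Y_{d+1}=R_{d+1}$. There is a solution $S\subseteq\bigcup_jY_j$ with $|S\cap Y_j|\ge(1-\eta)m_j$ for $j=1,\dots,d+1$.*

*Proof* Define $Z_1=\emptyset$ and $Z_{j+1}=\Gamma_j(\pi(Y_j\cup Z_j))$ for $j\le d$. If $|Z_j|\le\eta n_j$, then
$$|\pi(Y_j\cup Z_j)|\le n_j+3\eta n_j\le2n_j,$$
and Lemma 1(a) gives $|Z_{j+1}|\le\eta n_{j+1}$. Thus $|Z_j|\le\eta n_j\le\eta m_j$ for all $j$.

Let $S=\bigcup_j(Y_j\setminus Z_j)$. Every successor of an item of $Y_j\cup Z_j$ lies in $Z_{j+1}$. So every item above an item of $S$ lies in some $Z_i$, and $S$ is stable. It satisfies (9) because $|Y_j|=m_j$. □

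## 4 The lower bound for relaxations

### 4.1 Blocks from linear equations

Our blocks come from local assignments to random constraints over a large alphabet, as in the densest subgraph instances of Bhaskara et al. (2012). Following Pelleriti and Pokutta (2026), we fix the system matrix and vary the right-hand side.

Let $\mathbb F=\mathbb F_2^\ell$ and $q=2^\ell$. Consider $m$ equations in $n$ variables over $\mathbb F$,
$$y_{i_1(e)}+y_{i_2(e)}+y_{i_3(e)}=b_e\qquad(e=1,\dots,m),$$
where indices may repeat. Write them as $By=b$, with $B$ a matrix over $\mathbb F_2$. Put
$$U=\{1,\dots,n\}\times\mathbb F,\qquad R=\{1,\dots,m\}\times\mathbb F^3,$$
and let $\pi(e,a)=\{(i_k(e),a_k):k=1,2,3\}$. For $z\in\mathbb F^m$ and $y\in\mathbb F^n$, define
$$A(z)=\{(e,a):a_1+a_2+a_3=z_e\},$$
$$Y(y)=\{(e,a):a_k=y_{i_k(e)}\text{ for }k=1,2,3\}.$$
The set $Y(y)$ is dense. It has one item for each equation $e$, and this item belongs to $A(z)$ exactly when $z_e=(By)_e$.

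**Lemma 2** *For every $C\ge1$ there are integers $q=2^\ell$ and $L$ and a number $\delta>0$, depending only on $C$ and $\eta$, with the following property. For all large $n$, some system with $m=Ln$ equations satisfies (6) and the conditions below.*

*(a) Any set of at most $\delta n$ rows of $B$ is linearly independent over $\mathbb F_2$.*

*(b) Each variable occurs in at most $144L+1$ equations.*

*(c) $A(b+B\xi)$ is $C$-sparse for every $\xi\in\mathbb F^n$.*

*Proof* Choose a power of two $q\ge4C^3/\eta$, an integer $L\ge4q^5/\eta^2$, and $\delta=(150L)^{-2}$. Then (6) holds. Draw $2m$ equations, with all indices and right-hand sides independent and uniform.

If $s$ rows sum to zero, their $3s$ index positions can be paired so that paired positions hold equal indices. For a given set of $s$ rows, this has probability at most $(3s/n)^{3s/2}$. So (a) fails with probability at most
$$\sum_{1\le s\le\delta n}\binom{2m}{s}\Big(\frac{3s}{n}\Big)^{3s/2}\le\sum_{1\le s\le\delta n}\Big(30L\sqrt{s/n}\Big)^s\le\sum_{s\ge1}5^{-s}=\frac14.$$

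In expectation, an equation shares a variable with at most $18L$ others. Call it *bad* if it shares a variable with more than $144L$ others, which has probability at most $1/8$. By Markov's inequality, more than $m$ equations are bad with probability at most $1/4$.

Fix $T\subseteq U$ with $|T|\le Cn$. Let $X_e$ count the items $(e,a)\in A(b)$ with $\pi(e,a)\subseteq T$. The $X_e$ are independent, lie in $[0,q^2]$, and have mean $|T|^3/(n^3q)\le\eta/4$. Hoeffding's inequality gives
$$\Pr\Big[\sum_{e=1}^{2m}X_e>\eta m\Big]\le\exp\Big(-\frac{\eta^2m}{4q^4}\Big)\le\exp(-qn).$$
There are at most $2^{qn}$ sets $T$, so the probability that this happens for some $T$ tends to zero.

Hence some outcome avoids all three events. Keep $m$ of its equations that are not bad. Then (a) and (b) hold, and $A(b)$, which has $q^2m$ items, is $C$-sparse. Finally, the permutation $(i,a)\mapsto(i,a+\xi_i)$ of the points induces a permutation of the items that carries $A(b)$ to $A(b+B\xi)$. This proves (c). □

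### 4.2 Chvátal–Gomory cuts

A size bound does not by itself cover exponential families such as the hypercycle inequalities. We handle them with a scaling argument of a familiar type (see Singh and Talwar 2010). Let $P^{(t)}$ be the $t$-th Chvátal closure of $P$, with $P^{(0)}=P$.

**Lemma 3** *Consider a partition instance with a perfect conflict graph. Let $c=\min_ic_i$ and $\theta=c/(c+1)$. Then $\theta^tP\subseteq P^{(t)}$ for all $t\ge0$.*

*Proof* Assume the inclusion for $t$. Let $ax\le\beta$ be valid for $P^{(t)}$, with $a$ integral, and let $x\in\theta^{t+1}P$. We show that $ax\le\lfloor\beta\rfloor$.

If $\lfloor\beta\rfloor\ge c$, then $ax\le\theta\beta\le\theta(\lfloor\beta\rfloor+1)\le\lfloor\beta\rfloor$.

Otherwise $0\le\lfloor\beta\rfloor<c$. A stable set violating the rounded inequality would contain a violating subset of at most $\lfloor\beta\rfloor+1\le c$ items. That subset would be a solution, which is impossible. So the rounded inequality is valid for $\mathrm{STAB}(G)$, which contains $x$. □

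### 4.3 The main theorem

The *psd rank* of a matrix $M$ is the least order of positive semidefinite matrices $X_\xi,Z_y$ such that $M_{\xi y}=\mathrm{tr}(X_\xi Z_y)$. We use two known results about it.

The first is the factorization theorem (Yannakakis 1991; Gouveia et al. 2013), in the form of Braun et al. (2019). Suppose that inequalities $p_\xi x\le\kappa$ are valid for a semidefinite relaxation of size $s$, and let $S_y$ be solutions. Then the matrix with entries $\kappa-p_\xi(S_y)$ has psd rank at most $s+1$.

The second is stated next. A random binary string is *$k$-wise uniform* if its restriction to every set of at most $k$ coordinates is uniform.

**Theorem 3** (Pelleriti and Pokutta 2026, Main Theorem 1) *There are absolute constants $a_1,a_2>0$ with the following property. Let $\xi$ and $y$ be uniform on finite sets, and let $\varphi(\xi)$ and $\psi(y)$ be $2g$-wise uniform binary strings of the same length, where $g\ge1$. Let $M_{\xi y}=F_y(\varphi(\xi))\in[0,1]$, where each $F_y$ is a real polynomial of degree at most $g$. Let $0<\rho<1$, and obtain $\tilde\psi(y)$ from $\psi(y)$ by flipping each bit independently with probability $(1-\rho^2)/2$. If $\mathbb E\,F_y(\tilde\psi(y))\le-\tau<0$, then*
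$$\tau\exp\big(a_1g(1-\rho)^{3/2}\big)\le a_2\,(\operatorname{rank}_{\rm psd}M)^2.$$

**Theorem 4** *For every $d\ge1$ and $0<\varepsilon\le1$ there are constants $\gamma>0$ and $\Delta_0$ such that, for all large $N$, some partition instance with $N$ items and $d$ constraints has the following properties.*

*(1) Its conflict graph is a comparability graph with clique number at most $d+1$ and maximum degree at most $\Delta_0$.*

*(2) Every linear or semidefinite relaxation $Q$ of size at most $2^{\gamma N}$ has ratio greater than $d+1-\varepsilon$. The same holds for $Q\cap P^{(t)}$ whenever $t\le\gamma N$.*

*Proof* Let $\eta=\varepsilon/(4(d+1)^2)$, so that
$$\frac{(d+1)(1-3\eta)(1-\eta)}{1+(d+1)\eta}\ge(d+1)\big(1-(d+5)\eta\big)>d+1-\varepsilon. \tag{10}$$
All implied constants below depend only on $d$ and $\varepsilon$.

*The instance.* We choose the constants from the last block to the first. Put $\Lambda_{d+1}=1$. For $j=d,\dots,1$, let $C_j=36\Lambda_{j+1}^2/\eta^2$, take $q_j=2^{\ell_j}$, $L_j$ and $\delta_j$ from Lemma 2 for $C_j$, and put $\Lambda_j=L_jq_j^3$.

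We then choose the sizes from the first block to the last. Let $n_1$ be large and $n_{j+1}=q_jn_j$. Let $(B_j,b_j)$ be the system of Lemma 2 with $n_j$ variables. Block $j$ has load $\Lambda_j$, and $|U_j|=n_{j+1}\le|R_{j+1}|$. Thus (8) holds, and we form the stacked instance.

Its number of items is a fixed multiple of $n_1$. To obtain every large $N$, add a bounded number of isolated items to the first cardinality constraint, and give them profit zero throughout.

By Lemma 1(a), an item of $R_j$ has at most $q_j$ successors. By Lemmas 1(c) and 2(b), an item of $R_{j+1}$ is a successor of at most $q_j^4(144L_j+1)$ items. Since there are $d+1$ layers, the degree of $G$ is bounded. This proves (1).

*Profits and solutions.* Let $\xi=(\xi^j)_j$ and $y=(y^j)_j$ range over all assignments to the variables of the $d$ systems. Define the binary strings
$$\varphi(\xi)=(b_j+B_j\xi^j)_{j\le d},\qquad\psi(y)=(B_jy^j)_{j\le d}.$$
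Fix $j$ and one of the $\ell_j$ bit positions. The corresponding $m_j$ bits of $\psi(y)$ are the image under $B_j$ of a uniform vector of $\mathbb F_2^{n_j}$. Different choices of $j$ and of the position use independent vectors. By Lemma 2(a), $\psi(y)$ is $2g$-wise uniform for
$$g=\lfloor\min_j\delta_jn_j/2\rfloor=\Omega(N).$$
The same holds for its translate $\varphi(\xi)$.

For a string $z=(z^j)_j$ of right-hand sides, let $p_z$ be the profit vector defined by the sets $A_j=A(z^j)$. Lemma 2(c) and Proposition 1 give
$$\mathrm{opt}(p_{\varphi(\xi)})\le1+(d+1)\eta\quad\text{for all }\xi. \tag{11}$$

Let $S_y$ be the solution of Proposition 2 for the dense sets $Y(y^j)$. Let $E_j(y)$ be the set of equations of system $j$ whose item in $Y(y^j)$ belongs to $S_y$. Then $|E_j(y)|\ge(1-\eta)m_j$, and
$$p_z(S_y)=\frac{|S_y\cap R_{d+1}|}{m_{d+1}}+\sum_{j=1}^d\frac1{m_j}\sum_{e\in E_j(y)}\mathbf 1\big[z^j_e=(B_jy^j)_e\big]. \tag{12}$$
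This is a polynomial in the bits of $z$ of degree at most $\ell=\max_j\ell_j$, and $\ell\le g$ for large $N$.

*The size bound.* Put $\kappa=(d+1)(1-3\eta)$. Suppose that a relaxation of size $s$ satisfies $p_{\varphi(\xi)}x\le\kappa$ for all $\xi$. Define
$$F_y(z)=\frac{\kappa-p_z(S_y)}{d+1}.$$
The matrix $M_{\xi y}=F_y(\varphi(\xi))$ has entries in $[0,1]$ and psd rank at most $s+1$.

Take $\rho=1-\eta/\ell$. Each bit is flipped with probability at most $\eta/\ell$. So at $z=\tilde\psi(y)$, each indicator in (12) equals 1 with probability at least $1-\eta$. Consequently,
$$\mathbb E\,F_y(\tilde\psi(y))\le(1-3\eta)-(1-\eta)^2\le-\eta.$$
Theorem 3 yields
$$a_2(s+1)^2\ge\eta\exp\big(a_1g(\eta/\ell)^{3/2}\big),$$
and hence $s\ge2^{\Omega(N)}$.

*Conclusion.* Let $Q$ have size at most $2^{\gamma N}$. As $G$ has bounded degree, $P$ has $O(N)$ inequalities, so $Q\cap P$ is a relaxation of size at most $2^{\gamma N}+O(N)$. If $\gamma$ is small enough, the size bound gives $\xi$ and $\bar x\in Q\cap P$ with $p_{\varphi(\xi)}\bar x>\kappa$.

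The smallest capacity $c$ is $\Omega(N)$, so we may also assume $\gamma N\le\eta c$. Let $0\le t\le\gamma N$. The point $\theta^t\bar x$ lies in $P^{(t)}$ by Lemma 3. It lies in $Q$ because $Q$ is convex and contains 0. Since $\theta^t\ge1-t/c\ge1-\eta$, its profit exceeds $(1-\eta)\kappa$. Together with (10) and (11), this proves (2). □

We now return to the one-dimensional problem.

**Corollary 1** *For $d=1$, unit weights and a bipartite conflict graph, the classical relaxation has ratio at most 2. For every $\varepsilon>0$ there are $\gamma>0$ and such instances, of every large order $N$, on which the ratio stays above $2-\varepsilon$ after adding all the inequalities of Ben Salem et al. (2018) and intersecting with any semidefinite relaxation of size at most $2^{\gamma N}$.*

*Proof* Here $P$ is the classical relaxation, given by the capacity, edge and trivial inequalities. The first claim is Theorem 1. The polytope $P$ is contained in both the stable set polytope and the knapsack polytope. It therefore satisfies all clique, odd-cycle, cover, extended cover and lifted cover inequalities. The hypercycle, clique-cover and clique-cover partition inequalities follow from these by one rounding step, so they are valid for $P^{(1)}$. Apply Theorem 4 with $d=t=1$. □

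**Corollary 2** *Fix $d\ge1$, $\omega\ge2$ and $0<\varepsilon\le1$, and let $\alpha=\min\{\omega,d+1\}$. On perfect conflict graphs of clique number at most $\omega$, linear relaxations of polynomial size achieve the ratio $\alpha+\varepsilon$. The ratio $\alpha-\varepsilon$ requires size $2^{\Omega(N)}$ in the worst case, even for semidefinite relaxations.*

*Proof* The first claim is Theorem 2. For the second, apply Theorem 4 with $\alpha-1$ constraints, and give the remaining constraints zero weights. □

## 5 The lower bound for algorithms

Propositions 1 and 2 apply to any blocks. We now build blocks from hard instances of the densest subgraph problem.

**Lemma 4** *Let $C\ge1$ and $\zeta=\eta/(100C^2)$. Let $J=(W,F)$ be a graph with $F\neq\emptyset$, let $2\le k\le|W|$ and $t\ge1$ be integers, and let $0<\mu\le1$. In time polynomial in $|J|$, $t$ and $1/\mu$, one can sample a block with $t|W|$ points and load at most $21|W|/(\eta\mu k)$. With probability at least $1-(2/\mathrm e)^t$, it has the following properties.*

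*(a) If some $k$ vertices span at least $\mu|F|$ edges, then the block has a dense set.*

*(b) If every $k$ vertices span at most $\zeta\mu|F|$ edges, then $R$ is $C$-sparse.*

*Proof* Let $U=W\times\{1,\dots,t\}$, $n=kt$ and $m=\lceil6|U|/\eta\rceil$. Draw $\lceil2m/\mu\rceil\le3m/\mu$ independent items. For each, choose an edge $uv$ and indices $i,i'\le t$ independently and uniformly, and let its points be $(u,i)$ and $(v,i')$. Condition (6) holds, and the load bound follows from $m\le7|U|/\eta$.

In case (a), let $T$ consist of all copies of the $k$ vertices, so that $|T|=n$. The expected number of items with both points in $T$ is at least $2m$. By Chernoff's bound, there are fewer than $m$ with probability at most $\exp(-m/4)\le(2/\mathrm e)^t$.

In case (b), fix $T\subseteq U$ with $|T|\le Cn$. Let $\tau_u$ be the fraction of the copies of $u$ that lie in $T$, so that $\sum_u\tau_u\le Ck$. Perform two rounds of $\lfloor k/2\rfloor\ge k/3$ independent draws. Each draw returns $u$ with probability $\tau_u/(Ck)$, and nothing with the remaining probability. A round returns $u$ with probability at least
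$$1-\exp(-\tau_u/(3C))\ge\tau_u/(4C).$$
At most $k$ vertices are returned, so they span at most $\zeta\mu|F|$ edges. Taking expectations gives
$$\frac1{|F|}\sum_{uv\in F}\tau_u\tau_v\le16C^2\zeta\mu\le\frac{\eta\mu}{6}.$$

The left-hand side is the probability that an item has both points in $T$. The number of such items thus has mean at most $\eta m/2$. It exceeds $\eta m$ with probability at most $\exp(-\eta m/6)\le\exp(-|U|)$. A union bound over at most $2^{|U|}$ sets $T$ completes the proof. □

The SSEH (Raghavendra and Steurer 2010) concerns regular graphs $(W,F)$. The expansion of a vertex set is the number of edges leaving it divided by the sum of its degrees. The hypothesis states that for every $\zeta>0$ there is $\delta>0$ for which the following two cases are NP-hard to distinguish: some set of $\delta|W|$ vertices has expansion at most $\zeta$, or every such set has expansion at least $1-\zeta$.

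The randomized Exponential Time Hypothesis (ETH) implies that no bounded-error algorithm decides 3-SAT with $s$ clauses in time $2^{o(s)}$ (Impagliazzo et al. 2001). We use it through the reduction of Manurangsi (2017), which starts from the PCP theorem of Dinur (2007) and gives the following. There are constants $a,\beta>0$ such that a formula with $s$ clauses, $s$ large, determines an integer $\nu$ with $s\le\nu\le s\log^as$. For each integer $\ell\in[\nu^{3/4}/\beta,\nu/2]$, it also determines a graph on $k2^\ell$ vertices, where $k=\binom\nu\ell$, that can be built in time polynomial in its size. If the formula is satisfiable, the graph has a $k$-clique. Otherwise every $k$ vertices span at most $2^{-\beta\ell^4/\nu^3}\binom k2$ edges.

**Theorem 5** *Assume either the SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, or the randomized ETH. For fixed $d\ge1$ and $0<\varepsilon\le1$, no polynomial-time algorithm approximates the $d$-dimensional DCKP within $d+1-\varepsilon$. This holds even for partition instances on comparability graphs of clique number at most $d+1$.*

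*Proof* Take $\eta$ as in Theorem 4. From a 3-SAT formula we construct graphs $J_j=(W_j,F_j)$ and parameters $k_j,\mu_j$, for $j=1,\dots,d$. Set $\Lambda_{d+1}=1$ and
$$\Lambda_j=\frac{21|W_j|}{\eta\mu_jk_j},\qquad C_j=\frac{36\Lambda_{j+1}^2}{\eta^2},\qquad\zeta_j=\frac{\eta}{100C_j^2}.$$
We need every $J_j$ to fall under case (a) of Lemma 4 if the formula is satisfiable, and under case (b), with $C=C_j$, if it is not.

*Under the SSEH.* For $j=d,\dots,1$, let $\delta_j$ be the constant given by the hypothesis for $\zeta_j/2$. Let $J_j$ be the image of the formula under the corresponding reduction. Put $k_j=\delta_j|W_j|$ and $\mu_j=\delta_j/2$. We may assume $k_j\ge2$, since graphs of bounded order can be handled by enumeration. Then $\Lambda_j=42/(\eta\delta_j^2)$ is a constant, so the recursion is well defined. A set of $k_j$ vertices with expansion $\phi$ spans $\delta_j(1-\phi)|F_j|$ edges. This gives both required cases.

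*Under the ETH.* Let $J_j$ be Manurangsi's graph for
$$\ell_j=\Big\lceil\nu/(\log\nu)^{(a+2)5^{j-1}}\Big\rceil,$$
and let $k_j=\binom{\nu}{\ell_j}$. If $|F_j|<\binom{k_j}2$, the formula is unsatisfiable and we stop. Otherwise put $\mu_j=\binom{k_j}2/|F_j|$, which is at least $4^{-\ell_j}/2$. Then $\Lambda_j=O(8^{\ell_j})$. So $1/\zeta_j=O(2^{12\ell_{j+1}})$ for $j<d$, while $\zeta_d$ is constant. Since $\ell_j^4/(\nu^3\ell_{j+1})\to\infty$, we have $2^{-\beta\ell_j^4/\nu^3}\le\zeta_j$ for all $j$ and large $s$. This gives both required cases. Moreover, $|W_j|\le(2\nu)^{\ell_j}=2^{O(s/\log s)}$.

*The reduction.* In either case, apply Lemma 4 to $J_j$ with $t=t_j$, where $t_1$ is a large constant and $t_{j+1}=t_j|W_j|$. Then $|U_j|\le|U_{j+1}|\le|R_{j+1}|$ for $j<d$, and block $j$ has load at most $\Lambda_j$. Thus (8) holds. Form the stacked instance, with the profits given by $A_j=R_j$.

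With probability at least $2/3$, all $d$ applications of Lemma 4 succeed. In that event, Proposition 2 gives $\mathrm{opt}\ge(d+1)(1-\eta)$ for a satisfiable formula, and Proposition 1 gives $\mathrm{opt}\le1+(d+1)\eta$ for an unsatisfiable one. By (10), an algorithm of ratio $d+1-\varepsilon$ distinguishes the two cases. The total time is polynomial under the first assumption and $2^{O(s/\log s)}$ under the second, a contradiction in both cases. □

## 6 Concluding remarks

We have determined the worst-case cost of combining a perfect conflict graph with a fixed number of knapsack constraints. Each constraint adds one to the best ratio achievable by relaxations of subexponential size, until the clique number is reached. On partition instances, the clique formulation already attains this threshold.

Theorem 4 concerns relaxations that serve all profit vectors. It does not bound the size of a Branch-and-Cut tree built for a single objective, and it is compatible with the gains that Ben Salem et al. (2018) observe on random instances. Its constants $\gamma$ and $\Delta_0$ also deteriorate quickly with $d$ and $1/\varepsilon$. Two questions remain: the exact threshold as a function of the maximum degree, and whether Theorem 5 holds assuming only $\mathrm P\ne\mathrm{NP}$.
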